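# The optimal number of Toeplitz terms for variable-order space-fractional diffusion equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast methods for variable-order space-fractional diffusion equations replace the stiffness matrix by a sum of diagonal-times-Toeplitz matrices. We determine how many terms are needed for the piecewise-linear indirect collocation matrix of the one-sided problem. The order is assumed Hölder continuous and nonconstant with values in $[1,2)$, and the diffusivity is bounded above and below by positive constants. For $N$ unknowns and a small tolerance $\varepsilon\ge N^{-P}$, with $P$ fixed, we find the least number of terms in every $\ell^q$ operator norm, up to an additive $O(\ln\ln(1/\varepsilon))$. The answer is an explicit expression in complete elliptic integrals, and it is attained by weighted interpolation of constant-order matrices. For orders filling $[1.2,1.6]$ and $\varepsilon=N^{-2}$ it is asymptotically about $0.721\ln N$. Polynomial interpolation of the same matrices needs at least $1.04\ln N$ terms in the maximum norm.

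## 1 Introduction

Space-fractional diffusion equations (sFDEs) model superdiffusive transport in heterogeneous porous media [2], and a variable order lets the model follow changes in the medium. Their stiffness matrices are dense. For a constant order and a uniform mesh, these matrices are built from Toeplitz matrices and can be applied by the fast Fourier transform [3]. A variable order destroys this structure.

Jia, Zheng and Wang [1] recovered it by Taylor expansion. Away from the diagonal, they approximate an $N\times N$ collocation matrix $\mathbf A$ by a sum

$$\sum_{l=1}^{n}\mathbf D_l\mathbf T_l,\qquad \mathbf D_l\ \text{diagonal},\quad \mathbf T_l\ \text{Toeplitz},\tag{1.1}$$

with $n=O(\log N)$. For a related model, $O(\log N)$ terms were later shown to retain the accuracy of the discretization [4]. Pang and Sun [5] compressed variable-order matrices by polynomial interpolation. Hao, Shi, Zhang and Du [6] obtained (1.1) for the fractional Laplacian by Chebyshev interpolation in the order. Exponential sums [7] and blockwise low-rank matrices [8] provide fast methods in other formats.

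Each term in (1.1) costs one Toeplitz product, so $n$ governs the work. The known estimates are upper bounds for particular expansions. We know of no lower bound, and hence of no result saying whether a better choice of the factors could remove the logarithm.

In this paper we determine the least possible $n$. Let the order $\alpha$ be Hölder continuous with extreme values $1\le\alpha_{\min}<\alpha_{\max}<2$, and let the diffusivity lie between positive constants. Put $a=2-\alpha_{\max}$ and $b=2-\alpha_{\min}$. For a small tolerance $\varepsilon\ge N^{-P}$, with $P$ fixed, we prove that the least number of terms is

$$\min_{\tau\ge0}\left\{\frac{K'(k)}{\pi K(k)}\ln\frac1\varepsilon+\frac{\sqrt{a^2+\tau^2}-a}{4K(k)}\ln N\right\}+O\Big(\ln\ln\frac1\varepsilon\Big),\qquad k=\frac{a+\sqrt{a^2+\tau^2}}{b+\sqrt{b^2+\tau^2}}.$$

Here $K$ and $K'$ are the complete elliptic integrals of the first kind. There is a transition at $\varepsilon=N^{-aK(a/b)}$. For larger tolerances the leading term does not depend on $N$. For smaller ones the finite mesh lowers it below the mesh-independent value. The lower bound allows arbitrary factors $\mathbf D_l$ and $\mathbf T_l$, but it does not cover two-sided scalings or hierarchical formats.

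The problem reduces to separating the kernel $e^{-\beta y}$ on $[a,b]\times[0,\ln N]$. Interpolation with Blaschke products is classical in the theory of widths [9], and Zolotarev's rational functions give upper bounds for low-rank approximation [10, 11]. The rate at $\tau=0$ appears for the half-line $y\ge0$ in Koyama's work on exponential sums [12]. The choice of $\tau>0$ was suggested by constrained equilibrium problems [13]. We also use the standard discretization of potentials [14] and the construction of biorthogonal functions from entire functions [15]. The new ingredients are the explicit solution for a finite $y$-interval, the matching lower bound, and its transfer to matrices.

Section 2 describes the collocation matrix and the counting function. Section 3 constructs the approximation, and Section 4 proves its optimality. Section 5 treats the approximated scheme and smooth vectors. The last section evaluates the formulas for an example.

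## 2 The model problem and the counting function

### 2.1 The collocation matrix

Consider the Caputo problem

$$-u''(x)-d(x)\,{}_0^CD_x^{\alpha(x)}u(x)=f(x),\quad x\in(0,1),\qquad u(0)=u(1)=0.$$

**Assumption A.** The order $\alpha$ is Hölder continuous on $[0,1]$ with exponent $\theta>0$. Its extreme values satisfy $1\le\alpha_{\min}<\alpha_{\max}<2$, and $0<d_{\min}\le d(x)\le d_{\max}$.

This assumption is in force throughout. The function $\beta=2-\alpha$ then has range $[a,b]\subset(0,1]$.

The indirect collocation method of [1] approximates $v=u''$ by a continuous piecewise-linear function and recovers $u_h$ by integrating twice. Let $h=1/N$ and $x_i=ih$; our $N$ is $N+1$ in [1]. The nodal values solve $\mathbf A\mathbf v=\mathbf f$, where

$$A_{ij}=\delta_{ij}+\gamma_i\,w_{i-j}(\beta_i),\qquad \beta_i=\beta(x_i),\qquad \gamma_i=\frac{d(x_i)}{\Gamma(2+\beta_i)},\qquad 1\le i,j\le N,$$

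$$w_m(z)=h^z\big[(m+1)_+^{z+1}-2m_+^{z+1}+(m-1)_+^{z+1}\big].$$

We set $m_+^{z+1}=0$ for $m\le0$, so each $w_m$ is entire. The constant-order Toeplitz matrix with entries $w_{i-j}(z)$ is denoted by $\mathbf W(z)$. Telescoping gives

$$\sum_{m=0}^{M-1}(M-m)\,w_m(z)=M(Mh)^z.\tag{2.1}$$

Let $\|\cdot\|_q$ be the $\ell^q$ operator norm on $\mathbb C^N$. Define $r_q(N,\varepsilon)$ as the least $n$ for which some sum (1.1), with complex entries allowed, is within $\varepsilon$ of $\mathbf A$ in this norm. We write

$$L=\ln N,\qquad\lambda=\ln(1/\varepsilon).$$

### 2.2 The counting function

For $\tau\ge0$ consider the mutually inverse maps

$$\xi(z)=z+\sqrt{z^2+\tau^2},\qquad Z(\xi)=\tfrac12\big(\xi-\tau^2/\xi\big).$$

Put $\xi_a=\xi(a)$, $\xi_b=\xi(b)$ and $k=\xi_a/\xi_b$. Let $K,E$ be the complete elliptic integrals of modulus $k$, and $K',E'$ those of modulus $k'=\sqrt{1-k^2}$. Define

$$R(\lambda,L)=\min_{\tau\ge0}\Big\{\frac{K'}{\pi K}\,\lambda+\frac{\tau^2}{4\xi_aK}\,L\Big\},\tag{2.2}$$

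$$c_\tau=\frac1{2\pi}\Big(\xi_aK'+\frac{\tau^2}{\xi_a}E'\Big),\qquad p_\tau=\frac12\Big(\xi_aK+\frac{\tau^2}{\xi_a}(K-E)\Big).$$

Note that $\tau^2/\xi_a=\sqrt{a^2+\tau^2}-a$.

**Lemma 1.** *The function $p_\tau$ increases strictly from $p_0=aK(a/b)$ to $\infty$. The minimum in (2.2) is attained at $\tau=0$ if $\lambda\le p_0L$, and otherwise at the solution of $p_\tau L=\lambda$. At this minimizer,*

$$R(\lambda,L)=\lambda c_\tau/p_\tau,\qquad \lambda/p_\tau\le L,$$

*with equality in the second relation if $\tau>0$.*

*Proof.* Since $\partial_\tau\ln\xi=2\tau/(\xi^2+\tau^2)$, we have for $\tau>0$

$$\frac{dk}{d\tau}=kk'^2\omega,\qquad \frac{d}{d\tau}\ln\frac{\tau^2}{\xi_a}=\omega\Big(k^2+\frac{\xi_a^2}{\tau^2}\Big),\qquad \omega=\frac{2\tau\xi_b^2}{(\xi_a^2+\tau^2)(\xi_b^2+\tau^2)}>0.$$

Thus $k$, $K$, $K-E$, $\xi_a$ and $\tau^2/\xi_a$ all increase, which proves the first claim. The standard formulas

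$$\frac{dK}{dk}=\frac{E-k'^2K}{kk'^2},\qquad\frac{d}{dk}\frac{K'}{K}=-\frac{\pi}{2kk'^2K^2}$$

show that the expression in braces in (2.2) has derivative $\omega\,(p_\tau L-\lambda)/(2K^2)$. This locates the minimizer. Legendre's relation $EK'+E'K-KK'=\pi/2$ gives

$$c_\tau=\frac{K'}{\pi K}\,p_\tau+\frac{\tau^2}{4\xi_aK},$$

and the value of $R$ follows. ∎

From now on $P>0$ is fixed and $\lambda\le PL$. The minimizer then lies in a fixed interval $[0,\tau_1]$, on which $c_\tau$ and $p_\tau$ lie between positive constants. The letter $Q$ denotes positive constants, which may change from line to line. These constants, and the thresholds $r_0$ and $\varepsilon_0$, depend only on $\alpha$, $d$ and $P$. In particular, all estimates are uniform in $\tau\in[0,\tau_1]$.

## 3 An approximation by constant-order matrices

### 3.1 The interpolation nodes

On $[\xi_a,\xi_b]$ define

$$d\mu(t)=\frac{\xi_a\xi_b\,(1+\tau^2/t^2)}{2\pi\sqrt{(t^2-\xi_a^2)(\xi_b^2-t^2)}}\,dt,\qquad g(\xi,t)=\ln\Big|\frac{\xi+t}{\xi-t}\Big|\ge0.$$

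**Lemma 2.** *The measure $\mu$ has mass $c_\tau$, and*

$$\int\frac{4t}{t^2+\tau^2}\,d\mu(t)=1,\qquad \int g(\xi,t)\,d\mu(t)-\frac{\tau^2}{2\xi}=p_\tau\quad(\xi_a\le\xi\le\xi_b).\tag{3.1}$$

*Proof.* Write $\Delta(t)=\sqrt{(t^2-\xi_a^2)(\xi_b^2-t^2)}$. The substitutions $t^2=\xi_b^2(1-k'^2\sin^2\phi)$ and $t\mapsto\xi_a\xi_b/t$ give

$$\int\frac{dt}{\Delta}=\frac{K'}{\xi_b},\qquad\int\frac{dt}{t^2\Delta}=\frac{E'}{\xi_a^2\xi_b}.$$

Hence the mass is $c_\tau$. Next recall that

$$\Phi(s):=\frac1\pi\int_{\xi_a^2}^{\xi_b^2}\frac{du}{(s-u)\sqrt{(u-\xi_a^2)(\xi_b^2-u)}}=\frac1{\sqrt{(s-\xi_a^2)(s-\xi_b^2)}},$$

where $\Phi(s)\sim1/s$ at infinity and $\Phi(0)=-1/(\xi_a\xi_b)$. With $u=t^2$, the first integral in (3.1) equals $-\xi_a\xi_b\Phi(0)=1$.

For the second identity let

$$V(\xi)=\frac{\tau^2}{2\xi}+\int\log\frac{\xi-t}{\xi+t}\,d\mu(t).$$

The same substitution and the partial fraction $\frac1{u(s-u)}=\frac1s\big(\frac1u+\frac1{s-u}\big)$ yield

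$$V'(\xi)=\tfrac12\xi_a\xi_b\,(1+\tau^2/\xi^2)\,\Phi(\xi^2).$$

The boundary values of $V'$ on $(\xi_a,\xi_b)$ are purely imaginary. So the continuous function $\operatorname{Re}V$ is constant on $[\xi_a,\xi_b]$. Since $V(\infty)=0$, this constant is $-\int_{\xi_b}^\infty V'\,d\xi$. The substitution $\xi=\xi_b/\sin\phi$ evaluates it as $-p_\tau$. ∎

Given an integer $r\ge2$, put $\Lambda=r/c_\tau$. Divide $[\xi_a,\xi_b]$ into consecutive cells $I_1,\dots,I_r$, each of $\Lambda\mu$-mass one. Let $I_j'$ be what remains of $I_j$ after removing mass $1/4$ at each end. We call nodes $t_j\in I_j'$ *admissible*, and we set $z_j=Z(t_j)\in[a,b]$.

Every interval $I$ satisfies $\Lambda\mu(I)\le Qr|I|^{1/2}$. Therefore

$$|I_j'|\ge r^{-2}/Q,\qquad t_{j+1}-t_j\ge r^{-2}/Q.\tag{3.2}$$

Define

$$G(\xi)=\exp\Big(\frac{\Lambda\tau^2}{2\xi}\Big)\prod_{l=1}^r\frac{\xi-t_l}{\xi+t_l},\qquad\Lambda_j=\sum_{l\ne j}\frac{4t_l}{t_l^2+\tau^2},$$

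and let $G_j$ be $G$ with the factor $l=j$ omitted.

**Lemma 3.** *For admissible nodes and every $j$,*

$$\max_{[\xi_a,\xi_b]}|G|\le\max_{[\xi_a,\xi_b]}|G_j|\le r^Qe^{-\Lambda p_\tau},\qquad|G_j(t_j)|\ge r^{-Q}e^{-\Lambda p_\tau},\qquad|\Lambda_j-\Lambda|\le Q.$$

*Proof.* The set $\{t:g(\xi,t)>s\}$ has $\Lambda\mu$-mass at most $Qre^{-s/2}$. Hence the integral of $g(\xi,\cdot)$ against $\Lambda\mu$ over any four cells is at most

$$\int_0^\infty\min(4,Qre^{-s/2})\,ds\le Q\ln r.$$

Also, $g(\xi,t)$ increases in $t$ for $t<\xi$ and decreases for $t>\xi$.

Let $\xi\in I_n$. For $l\ne n$, the value $g(\xi,t_l)$ is at least the integral over the neighbouring cell of $I_l$ farther from $\xi$, if that cell exists. Summing over $l\neq j$ accounts for all but at most four cells. Thus

$$\sum_{l\ne j}g(\xi,t_l)\ge\Lambda\int g(\xi,t)\,d\mu(t)-Q\ln r,$$

and (3.1) gives the upper bound.

For $|l-j|\ge2$, the value $g(t_j,t_l)$ is at most the integral over the neighbouring cell of $I_l$ nearer to $t_j$. The terms with $|l-j|=1$ are at most $Q\ln r$ by (3.2). This gives the lower bound.

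Finally, $4t/(t^2+\tau^2)$ is bounded and has bounded variation on $[\xi_a,\xi_b]$. So $\Lambda_j$ differs by at most $Q$ from its integral against $\Lambda\mu$, which is $\Lambda$ by (3.1). ∎

### 3.2 The approximated matrix

We interpolate $\mathbf W(z)$ at the points $z_j$, using the cardinal functions

$$\ell_j(\xi)=\frac{G(\xi)}{G'(t_j)(\xi-t_j)}=\frac{2t_j}{\xi+t_j}\,\frac{G_j(\xi)}{G_j(t_j)}.$$

By Lemma 3, $|\ell_j|\le r^Q$ on $[\xi_a,\xi_b]$. The approximated matrix is

$$\tilde{\mathbf A}=\mathbf I+\sum_{j=1}^r\operatorname{diag}\big(\gamma_i\,\ell_j(\xi(\beta_i))\big)\,\mathbf W(z_j).\tag{3.3}$$

**Theorem 1.** *Let $r\ge r_0$ and $N\ge2$. Suppose that $\tau=0$ or $\Lambda\ge L$. Then for admissible nodes and all $1\le q\le\infty$,*

$$\|\mathbf A-\tilde{\mathbf A}\|_q\le r^Qe^{-\Lambda p_\tau}.$$

*In particular, for $N^{-P}\le\varepsilon\le\varepsilon_0$, the minimizer $\tau$ of (2.2) and some $r\le R(\lambda,L)+Q\ln\lambda$ give $\|\mathbf A-\tilde{\mathbf A}\|_q\le\varepsilon$.*

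*Proof.* Let $\mathcal C$ be the boundary of $\{\eta:\operatorname{Re}\eta>1/r,\ |\eta|<r\}$. For $\xi\in[\xi_a,\xi_b]$, the residue theorem gives

$$e_m(\xi):=w_m(Z(\xi))-\sum_j\ell_j(\xi)w_m(z_j)=\frac{G(\xi)}{2\pi\mathrm i}\oint_{\mathcal C}\frac{w_m(Z(\eta))}{G(\eta)(\eta-\xi)}\,d\eta.\tag{3.4}$$

On $\mathcal C$ we have $|\eta-\xi|\ge1/Q$ and $|Z(\eta)|\le Qr$. Moreover,

$$\Big|\frac{\eta-t_l}{\eta+t_l}\Big|^2=1-\frac{4t_l\operatorname{Re}\eta}{|\eta+t_l|^2}\ge1-\frac Qr.$$

Hence $|G(\eta)|\ge|e^{\Lambda\tau^2/(2\eta)}|/Q$ on $\mathcal C$. The exponential factor in $G$ is chosen so that, for $0\le y\le L$,

$$\big|e^{-Z(\eta)y}e^{-\Lambda\tau^2/(2\eta)}\big|=\exp\Big(-\frac y2\operatorname{Re}\eta-\frac{(\Lambda-y)\tau^2}{2}\operatorname{Re}\frac1\eta\Big)\le e^{-y/(2r)}.\tag{3.5}$$

We have $w_0=h^z$ and $w_1=2(2h)^z-2h^z$. For $2\le m<N$,

$$w_m(z)=z(z+1)\int_h^1\phi_m(t)\,t^{z-1}dt,$$

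where $\phi_m$ is the hat function at $x_m$. Putting $t=e^{-y}$, we obtain

$$\sum_{m=0}^{N-1}|w_m(z)|\le3|e^{-zL}|+2|e^{-z(L-\ln2)}|+|z(z+1)|\int_0^L|e^{-zy}|\,dy.$$

With (3.5) this gives

$$\sum_m\frac{|w_m(Z(\eta))|}{|G(\eta)|}\le Qr^3\qquad\text{on }\mathcal C.\tag{3.6}$$

By (3.4) and Lemma 3, $\sum_m\max|e_m|\le r^Qe^{-\Lambda p_\tau}$. The $m$th subdiagonal of $\mathbf A-\tilde{\mathbf A}$ is a weighted shift of norm at most $Q\max|e_m|$. Summing over $m$ proves the first claim.

For the second, take $r=\lceil R+C\ln\lambda\rceil$. By Lemma 1, $\Lambda\ge L$ if $\tau>0$, and $\Lambda p_\tau\ge\lambda+(C/Q)\ln\lambda$. The error is at most $\varepsilon$ once the constant $C$ is large enough. ∎

## 4 Optimality of the approximation

### 4.1 Exponential sums on a finite interval

We use Hörmander's estimate [16, Theorem 4.4.2] in the following form. If $\psi$ is subharmonic on $\mathbb C$ and $\int|\zeta|^2e^{-\psi}<\infty$, then there is $U\in L^2_{\rm loc}$ with $\bar\partial U=\zeta$ and

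$$\int|U|^2e^{-\psi}(1+|z|^2)^{-2}\le\int|\zeta|^2e^{-\psi}.\tag{4.1}$$

**Lemma 4.** *There is a constant $Q_1$ such that, for $r\ge r_0$, admissible nodes and any $F(y)=\sum_{j=1}^r\nu_je^{-z_jy}$,*

$$\|\nu\|_1\le r^Qe^{\Lambda p_\tau}\max_{0\le y\le\Lambda+Q_1}|F(y)|.$$

*Proof.* Fix $j$. We construct a function on a finite interval that extracts the coefficient $\nu_j$.

*Step 1: a subharmonic weight.* Suppose first that $\tau>0$. The map $\xi(z)$ sends the plane, cut along the rays $\{\mathrm is:|s|\ge\tau\}$, conformally onto $\operatorname{Re}\xi>0$. Define

$$\varphi(z)=\frac{\Lambda_j\tau^2}{2}\operatorname{Re}\frac1\xi+\sum_{l\ne j}\ln\Big|\frac{\xi-t_l}{\xi+t_l}\Big|,\qquad\xi=\xi(z).$$

This function is subharmonic off the rays and extends continuously to them by zero.

The two sides of a point on the upper ray correspond to $\xi=\mathrm iv$ and $\xi=\mathrm iv'$, where $v,v'>0$ and $vv'=\tau^2$. Since $|Z'(\mathrm iv)|=|v-v'|/(2v)$, the derivative of $\varphi$ normal to the ray, pointing into the side $\mathrm iv$, is

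$$\frac2{|v-v'|}\Big[\frac{\Lambda_jv'}2-\sum_{l\ne j}\frac{2t_lv}{v^2+t_l^2}\Big].$$

The sum of the normal derivatives on the two sides is therefore

$$\frac{2(v+v')}{|v-v'|}\Big[\frac{\Lambda_j}2-\sum_{l\ne j}\frac{2t_l(\tau^2+t_l^2)}{(v^2+t_l^2)(v'^2+t_l^2)}\Big].$$

It is nonnegative, because $(v^2+t^2)(v'^2+t^2)\ge(\tau^2+t^2)^2$. So the distributional Laplacian of $\varphi$ is nonnegative on the open ray, and by symmetry on the lower ray. The points $\pm\mathrm i\tau$ are removable by continuity. Thus $\varphi$ is subharmonic on $\mathbb C$.

Put $X=\operatorname{Re}\xi$ and $X'=\operatorname{Re}(\tau^2/\xi)$, so that $X-X'=2\operatorname{Re}z$. Treating $|\xi|\ge\tau$ and $|\xi|\le\tau$ separately, we find

$$\ln\Big|\frac{\xi-t}{\xi+t}\Big|=-\operatorname{artanh}\frac{2tX}{|\xi|^2+t^2}\le-\frac{2t\min(X,X')}{\tau^2+t^2}.$$

Consequently

$$\varphi(z)\le\tfrac12\Lambda_j\big(X'-\min(X,X')\big)=\Lambda_j(-\operatorname{Re}z)_+.\tag{4.2}$$

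If $\tau=0$, define $\varphi$ by the same formula for $\operatorname{Re}z>0$, and by $-\Lambda_j\operatorname{Re}z$ elsewhere. Then (4.2) is immediate. The normal derivatives at $\mathrm is$ add up to $\Lambda_j-\sum_{l\ne j}2z_l/(s^2+z_l^2)\ge0$, so $\varphi$ is again subharmonic.

In both cases Lemma 3 gives

$$e^{-\varphi(z_j)}\le r^Qe^{\Lambda p_\tau}.\tag{4.3}$$

*Step 2: an entire function.* By (3.2), $|\nabla\varphi|\le Qr^3$ on the disc $|z-z_j|\le r^{-4}$. So $|\varphi-\varphi(z_j)|\le1$ there. Choose a smooth cutoff $\chi$ supported in this disc, equal to one on the concentric disc of half the radius, with $|\bar\partial\chi|\le Qr^4$.

Apply (4.1) with $\zeta=\bar\partial\chi$ and $\psi=2\varphi+2\ln|z-z_j|$. Its right side is at most $r^Qe^{-2\varphi(z_j)}$. Near each $z_l$, including $z_j$, the solution $U$ is holomorphic and $e^{-\psi}$ is not integrable. Hence $U(z_l)=0$. The entire function $H=\chi-U$ therefore satisfies $H(z_l)=\delta_{jl}$ and

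$$\int|H|^2e^{-2\varphi}(1+|z|^2)^{-3}\le r^Qe^{-2\varphi(z_j)}.$$

Since $\Lambda_j\le Qr$, the mean-value inequality on discs of radius $1/r$, together with (4.2) and (4.3), gives

$$|H(z)|\le r^Qe^{\Lambda p_\tau}(1+|z|)^3e^{\Lambda_j(-\operatorname{Re}z)_+}.$$

*Step 3: inversion.* The function $H_1(z)=H(z)\big((1-e^{-z})/z\big)^5$ satisfies

$$|H_1(z)|\le r^Qe^{\Lambda p_\tau}(1+|z|)^{-2}e^{(\Lambda_j+5)(-\operatorname{Re}z)_+}.$$

Let $\rho(y)=\frac1{2\pi}\int_{\mathbb R} H_1(\mathrm is)e^{\mathrm isy}ds$. Then $|\rho|\le r^Qe^{\Lambda p_\tau}$. Shifting the contour shows that $\rho$ vanishes outside $[0,\Lambda_j+5]$. Fourier inversion and analytic continuation give $H_1(z)=\int e^{-zy}\rho(y)\,dy$. Hence

$$\nu_jH_1(z_j)=\int_0^{\Lambda_j+5}F(y)\rho(y)\,dy.$$

As $H_1(z_j)\ge1/Q$ and $\Lambda_j\le\Lambda+Q$, summation over $j$ completes the proof. ∎

### 4.2 The lower bound for matrices

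The method of [1] evaluates the entries near the diagonal exactly. To cover this device, we allow a band matrix free of charge.

**Theorem 2.** *Let $N^{-P}\le\varepsilon\le\varepsilon_0$ and $1\le q\le\infty$. Let $\mathbf B$ be any matrix with $B_{ij}=0$ for $|i-j|>\lambda^P$. If*

$$\Big\|\mathbf A-\mathbf B-\sum_{l=1}^n\mathbf D_l\mathbf T_l\Big\|_q\le\varepsilon,$$

*then $n\ge R(\lambda,L)-Q\ln\lambda$.*

*Proof.* Let $\tau$ be the minimizer of (2.2), and put $r=\lfloor R-C\ln\lambda\rfloor$. The large constant $C$ is fixed at the end. The constants $Q$ do not depend on it, although $\varepsilon_0$ may. By Lemma 1, $r$ is comparable to $\lambda$, and

$$\Lambda\le L-(C/Q)\ln\lambda,\qquad\Lambda p_\tau\le\lambda-(C/Q)\ln\lambda.\tag{4.4}$$

We assume $n\le r-3$ and derive a contradiction.

*Step 1: sample points.* Put

$$\delta=\lambda^{-3/\theta},\qquad y_0=\ln(1/\delta),\qquad J=[y_0,\,y_0+\Lambda+Q_1],\qquad y_M=\ln(N/M).$$

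For large $C$, (4.4) gives $J\subset[y_0,L-(P+4)\ln\lambda]$. Thus $y_M\in J$ implies $\lambda^{P+4}\le M\le\delta N$.

Divide $J$ into at most $\lambda^5$ pieces with lengths between $\lambda^{-3}/2$ and $\lambda^{-3}$. Since $y_M-y_{M+1}\le1/M$, each piece contains some $y_M$. Let $\mathcal M$ consist of one such integer $M$ for each piece.

*Step 2: rows.* By (3.2), the interval $Z(I_j')\subset[a,b]$ has length at least $\lambda^{-2}/Q$. Its midpoint equals $\beta(x^*)$ for some $x^*$. By Hölder continuity, $\beta(x)\in Z(I_j')$ whenever $|x-x^*|\le3\delta$. Hence the set

$$\mathcal R_j=\{i:\ \delta\le x_i\le1-\delta,\ \ \beta_i\in Z(I_j')\}$$

has at least $\delta N$ elements. Any choice of $i_j\in\mathcal R_j$ gives admissible nodes with $z_j=\beta_{i_j}$.

*Step 3: windowed row sums.* For a matrix $\mathbf Y$ put

$$\langle\mathbf Y\rangle_{i,M}=\sum_{s=1}^N\Big(1-\frac{|i-s|}M\Big)_+Y_{is}.$$

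The weights are the Fourier coefficients of the Fejér kernel, which is nonnegative and has mean one. So the windowed matrix is an average of conjugates of $\mathbf Y$ by diagonal unitary matrices, and its norm is at most $\|\mathbf Y\|_q$. Applying it to the vector of ones and using Hölder's inequality, we get

$$\frac1N\sum_i|\langle\mathbf Y\rangle_{i,M}|\le\|\mathbf Y\|_q.$$

Take $\mathbf Y=\mathbf A-\mathbf B-\sum_l\mathbf D_l\mathbf T_l$ and sum over $M\in\mathcal M$. We can then choose $i_j\in\mathcal R_j$ with

$$\sum_{M\in\mathcal M}|\langle\mathbf Y\rangle_{i_j,M}|\le\lambda^5\delta^{-1}\varepsilon.\tag{4.5}$$

For these rows every window lies inside the matrix. By (2.1),

$$\langle\mathbf A-\mathbf I\rangle_{i_j,M}=\gamma_{i_j}e^{-z_jy_M}.$$

Each $\langle\mathbf D_l\mathbf T_l\rangle_{i_j,M}$ is a function of $j$ times a function of $M$. Since $M>\lambda^P$, the quantity $\langle\mathbf B-\mathbf I\rangle_{i_j,M}$ has the form $u_j-u_j'/M$.

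It follows that the matrix $(e^{-z_jy_M})$, which has $r$ rows, differs from a matrix of rank at most $n+2<r$ by entries $\langle\mathbf Y\rangle_{i_j,M}/\gamma_{i_j}$. Let $\nu\ne0$ annihilate the latter matrix from the left. By (4.5), the sum $F(y)=\sum_j\nu_je^{-z_jy}$ satisfies

$$\max_{M\in\mathcal M}|F(y_M)|\le\lambda^Q\varepsilon\|\nu\|_1.\tag{4.6}$$

*Step 4: the contradiction.* Let $\Pi$ be the Taylor polynomial of $F$ at $y_0$ of degree $\lceil\max(e^2b|J|,\lambda)\rceil\le Q\lambda$. Then $|F-\Pi|\le\varepsilon\|\nu\|_1$ on $J$.

Markov's inequality gives $\max_J|\Pi'|\le Q\lambda^2\max_J|\Pi|$. Every point of $J$ is within $\lambda^{-3}$ of a sample point. Hence $\max_J|\Pi|\le2\max_{\mathcal M}|\Pi(y_M)|$, and (4.6) implies

$$\max_J|F|\le\lambda^Q\varepsilon\|\nu\|_1.$$

Now apply Lemma 4 to $F(y_0+\cdot)$, whose coefficients have moduli at least $\delta^b|\nu_j|$. With (4.4) we obtain

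$$\|\nu\|_1\le\lambda^Qe^{\Lambda p_\tau}\varepsilon\|\nu\|_1\le\lambda^{Q-C/Q}\|\nu\|_1.$$

This is impossible for large $C$. Therefore $n\ge r-2$. ∎

The matrix (3.3) has $r+1$ terms, so Theorems 1 and 2 together give the main result.

**Theorem 3.** *Under Assumption A, for $N^{-P}\le\varepsilon\le\varepsilon_0$ and $1\le q\le\infty$,*

$$\big|\,r_q(N,\varepsilon)-R\big(\ln(1/\varepsilon),\ln N\big)\big|\le Q\ln\ln(1/\varepsilon).$$

*In particular, $r_q(N,N^{-p})=R(p,1)\ln N+O(\ln\ln N)$ for every fixed $p>0$.*

## 5 The approximated scheme and smooth vectors

The same count governs the accuracy of the solution operator.

**Corollary 1.** *Fix $p>0$, and let $N$ be large.*

1. *The matrix $\tilde{\mathbf A}$ of Theorem 1 with $\varepsilon=N^{-p}$ satisfies $\|\tilde{\mathbf A}^{-1}-\mathbf A^{-1}\|_\infty\le QN^{-p}$. Replacing $\mathbf A$ by $\tilde{\mathbf A}$ changes $u_h$ by at most $QN^{-p}\|\mathbf f\|_\infty$.*
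2. *Any invertible sum (1.1) whose inverse is within $N^{-p}$ of $\mathbf A^{-1}$ in $\|\cdot\|_\infty$ has at least $R(p,1)\ln N-Q\ln\ln N$ terms.*

*Proof.* Take $P=p$. For $\beta\in[a,b]$ the weights $w_m(\beta)$ are nonnegative, and for $M\le N$

$$\sum_{m<M}w_m(\beta)=h^\beta\big(M^{\beta+1}-(M-1)^{\beta+1}\big)\le2(Mh)^a.$$

Hence $\|\mathbf A\|_\infty\le Q$. Now use the vector norm $\max_ie^{-\sigma x_i}|v_i|$ and split each row at $M=\lceil\kappa N\rceil$. The induced norm of $\mathbf A-\mathbf I$ is at most $Q(\kappa^a+e^{-\sigma\kappa})$. This is at most $1/2$ if $\kappa$ is small and $\sigma$ is then taken large. Thus $\|\mathbf A^{-1}\|_\infty\le Q$.

By the Neumann series, the error in the matrix and the error in its inverse are comparable whenever either is small. The map from $v_h$ to $u_h$ is bounded in the maximum norm, so part 1 follows. Part 2 follows from Theorem 2, because $R$ is Lipschitz in $\lambda$. ∎

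One might hope that boundedly many terms suffice on smooth vectors. Let $\mathbf S$ be the lower triangular matrix whose entries on and below the diagonal equal $h$. The vectors $\mathbf S^2\mathbf g$ with $\|\mathbf g\|_\infty\le1$ are those whose second difference quotients, after extension by zero to the left, are bounded by one.

Let $r^{(2)}(N,\varepsilon)$ be the least $n$ such that

$$\Big\|\Big(\mathbf A-\sum_{l=1}^n\mathbf D_l\mathbf T_l\Big)\mathbf S^2\Big\|_\infty\le\varepsilon$$

with lower triangular Toeplitz matrices $\mathbf T_l$.

**Theorem 4.** *For $N^{-3}\le\varepsilon\le\varepsilon_0$,*

$$r^{(2)}(N,\varepsilon)=\frac{K'(k_2)}{\pi K(k_2)}\,\lambda+O(\ln\lambda),\qquad k_2=\frac{4-\alpha_{\max}}{4-\alpha_{\min}}.$$

*Proof.* Lemmas 1–4 use only $0<a<b$. Apply them to the interval $[a+2,b+2]$ with $P=3$. Now $p_0=(a+2)K(k_2)>\pi$, so $\tau=0$ and $R$ is the stated leading term. By (2.1), $\mathbf W(z-2)\mathbf S^2$ is lower triangular Toeplitz, with first column

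$$h(Mh)^{z-1}=M^{-1}e^{-zy_M},\qquad1\le M\le N.$$

For the upper bound, interpolate $\mathbf W(z-2)$ as in (3.3) and evaluate at $z=\beta_i+2$. On $\mathcal C$ we have $\operatorname{Re}z\ge1/(2r)$, so $\sum_M|h(Mh)^{z-1}|\le2r$. This replaces the estimate leading to (3.6), and the rest of the proof of Theorem 1 is unchanged.

For the lower bound, take $r$, $J$ and $\mathcal R_j$ as in Theorem 2, with $\beta+2$ in place of $\beta$. Suppose $n\le r-3$, and choose any $i_j\in\mathcal R_j$. For $M\le\delta N$ consider the entries in positions $(i_j,\,i_j-M+1)$.

The matrix $(\mathbf A-\mathbf I)\mathbf S^2$ contributes $\gamma_{i_j}M^{-1}e^{-z_jy_M}$. The matrices $\mathbf S^2$ and $\mathbf T_l\mathbf S^2$ are Toeplitz, so the remaining terms contribute an array of rank at most $n+1<r$. Annihilate it as before and use the bound on the row sums. We obtain $\nu\ne0$ with

$$\sum_{M\le\delta N}M^{-1}|F(y_M)|\le Q\varepsilon\|\nu\|_1.$$

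The points $y_M$ in any one piece of $J$ satisfy $\sum M^{-1}\ge\lambda^{-3}/4$. So each piece contains a point with $|F(y_M)|\le Q\lambda^3\varepsilon\|\nu\|_1$. These points form a set $\mathcal M$ satisfying (4.6), and Step 4 of Theorem 2 gives a contradiction. ∎

## 6 An example

The first experiment in [1] has orders filling $[1.2,1.6]$, so $a=0.4$ and $b=0.8$. The transition occurs at $p_0\approx0.674$. For $\varepsilon=N^{-2}$ the minimizer is $\tau\approx1.31$, where $k\approx0.758$, $K\approx1.923$ and $K'\approx1.796$. The table lists rounded values of the leading terms.

| Setting | Number of terms |
|---|---|
| $\varepsilon\ge N^{-p_0}$, optimal | $0.407\ln(1/\varepsilon)$ |
| $\varepsilon=N^{-2}$, optimal | $0.721\ln N$ |
| $\varepsilon=N^{-2}$, bound from Theorem 1 with $\tau=0$ | $0.814\ln N$ |
| $\varepsilon=N^{-2}$ on smooth vectors, optimal (Theorem 4) | $0.506\ln N$ |

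The parameters chosen in [1] amount to about $2.72\ln N$ terms. Polynomial interpolation of $\mathbf W(z)$ cannot reach the optimum, whatever nodes are used.

**Proposition 1.** *In this example, let $\pi_1,\dots,\pi_r$ be polynomials of degree less than $r$, and let $\mathbf T_l$ be Toeplitz matrices. If*

$$\Big\|\mathbf A-\mathbf I-\sum_{l=1}^r\operatorname{diag}\big(\gamma_i\pi_l(\beta_i)\big)\mathbf T_l\Big\|_\infty\le N^{-2}$$

*and $N$ is large, then $r\ge1.04\ln N$.*

*Proof.* We may assume $r\le2L$. The diagonal entries show that some polynomial $\pi$ of degree less than $r$ satisfies $|e^{-L\beta_i}-\pi(\beta_i)|\le QN^{-2}$ for all $i$. Every point of $[a,b]$ is within $QN^{-\theta}$ of some $\beta_i$. Replacing $e^{-L\beta}$ by a Taylor polynomial of degree $O(L)$ and using Markov's inequality, as in Step 4 of Theorem 2, extends this bound to all of $[a,b]$.

The $r$th Chebyshev coefficient of $e^{-L\beta}$ on $[0.4,0.8]$ has modulus

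$$2e^{-0.6L}\,\mathrm I_r(0.2L)\ge2e^{-0.6L}\,\frac{(0.1L)^r}{r!},$$

where $\mathrm I_r$ is the modified Bessel function. This coefficient is at most twice the approximation error. With $c=r/L$, Stirling's formula gives

$$c\ln(10c/e)\ge1.4-o(1).$$

The left side is less than $1.396$ for $0\le c\le1.04$, which proves the claim. ∎

These comparisons are asymptotic. We have not tracked the constant in the $O(\ln\ln N)$ remainder, and we make no claim about running times at a given $N$.
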